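# The impact of vesicle recovery kinetics on the optimality of regular spiking: a threshold at two steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Rosenbaum found that a depressing synapse with exponential recovery times releases more vesicles when its input is more regular. We determine how far this conclusion extends when recovery times have a general distribution and the input is any stationary spike train. Each contact holds at most one vesicle and has a fixed release probability. If the survival function of the recovery time is a mixture of centered Gaussians, we prove that the periodic train is the unique input of a given rate that maximizes release. If recovery by time $t$ has probability $o(t^2)$ as $t\to0$, we construct an irregular input that does better at a suitable firing rate and a small release probability. Thus, for recovery through a sequence of independent exponential steps, periodic spiking is optimal at all firing rates and release probabilities if and only if there are at most two steps. For gamma and Weibull recovery times, the threshold is shape 2. We also find the sharp bound, over all recovery distributions, on the factor by which another input can outperform a periodic one. At release probability $1/2$ this factor is $3/2$.

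**Keywords:** Short term depression · Vesicle recovery · Loss systems · Universal optimality

## 1 Introduction

A synaptic contact that has just released a vesicle cannot respond again until the vesicle is replaced. The amount of transmitter delivered by a spike train therefore depends on the timing of its spikes as well as on their number [1–3].

Reich and Rosenbaum [4] compared three input models at equal firing rates: a gamma renewal process, a Poisson process, and a Poisson process with a switching rate. Release was fastest for the most regular input, because the later spikes of a burst tend to find the synapse depleted. Their model has exponential recovery times, an assumption that they single out when discussing response variability. However, vesicles are thought to pass through several states before they become releasable [5], and examples from queueing theory show that regular arrivals are not beneficial for every service time distribution [6,7]. This raises the question of which recovery kinetics make regular spiking the best of all inputs.

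In this study, we compare the periodic train with every stationary train of the same rate. We show that the expected number of releases equals the interaction energy of weighted particles placed at the spike times. A lower bound on this energy, obtained by the method of Cohn and Kumar [8], gives an upper bound on release.

We find that periodic spiking is optimal for every one-step or two-step recovery process. With three or more sequential exponential steps, whatever their rates, it fails to be optimal at some firing rates and release probabilities. The gain in our three-step example is tiny. With many steps, the gain can approach 50% at the release probability used in [4], and no recovery distribution allows more.

## 2 Methods

We first describe the model and derive the energy identity. We then establish the estimates used in Results.

### 2.1 Synapse model

We use the model of [4], changing only the distribution of recovery times. Each of $M$ contacts is either ready or empty. When a spike arrives, each ready contact releases its vesicle with probability $p\in(0,1]$. We write $q=1-p$.

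A contact that releases at time $s$ is ready again from time $s+S$ on. The recovery times are independent copies of a random variable $S>0$ with finite mean $\tau$. The spike train, the release decisions and the recovery times are mutually independent, and all contacts are ready at time zero. Mean release is proportional to $M$, so we take $M=1$ throughout.

We describe recovery by its survival function, extended evenly to the real line,
$$g(t)=\Pr(S>|t|),\qquad \int_0^\infty g(t)\,dt=\tau .$$
Writing $\langle\cdot\rangle$ for expectation, we say that recovery satisfies **condition (G)** if
$$g(t)=\langle e^{-At^2}\rangle \tag{G}$$
for some random variable $A$ with values in $(0,\infty)$. By Bernstein's theorem [9], this holds exactly when $s\mapsto g(\sqrt s)$ is completely monotone on $(0,\infty)$. A function $\phi$ is completely monotone if $(-1)^n\phi^{(n)}\ge0$ for every $n\ge0$.

### 2.2 Statistical measures of the input and the response

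An *input* is a stationary point process with distinct spike times and rate $r\in(0,\infty)$. It need not be a renewal process, be ergodic, or have a finite Fano factor. Put $\Delta=1/r$. If $N_x(T)$ counts the releases in $[0,T]$, the release rate is
$$r_x=\limsup_{T\to\infty}\frac{\langle N_x(T)\rangle}{T}.$$
All our lower bounds on $r_x$ also hold for the lower limit.

The *periodic input* has spikes at $U+n\Delta$, $n\in\mathbb Z$, with $U$ uniform on $[0,\Delta)$. It is the most regular limit of the gamma inputs in [4]. After a release, an average of $\sum_{n\ge1}g(n\Delta)$ spikes find the contact empty. The next release then takes an average of $1/p$ further spikes. By the elementary renewal theorem, the release rate $r_{\rm per}$ satisfies
$$\frac1{r_{\rm per}}=\Delta\Big[\frac1p+\sum_{n\ge1}g(n\Delta)\Big]. \tag{1}$$
Comparing the sum with an integral gives
$$\frac1{pr}+\tau-\Delta\;\le\;\frac1{r_{\rm per}}\;\le\;\frac1{pr}+\tau . \tag{2}$$
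The right side is the mean time between releases under Poisson input. Periodic input is therefore at least as effective as Poisson input for every recovery distribution.

For a general input, let $t_1<\dots<t_n$ be the spikes in $[0,T]$. Let $x_j$ be the probability, conditional on the input, that spike $j$ causes a release. Spike $j$ finds the contact empty exactly when an earlier spike caused a release from which the contact has not recovered. These events are disjoint for different earlier spikes, so
$$\frac{x_j}{p}+\sum_{i<j}x_i\,g(t_j-t_i)=1. \tag{3}$$
Put $X=\sum_jx_j$, so that $\langle X\rangle=\langle N_x(T)\rangle$. Multiplying Eq. (3) by $x_j$ and summing gives
$$X=\frac1p\sum_jx_j^2+\sum_{i<j}x_ix_j\,g(t_j-t_i). \tag{4}$$
The right side is the energy of particles with weights $x_j$ and pair potential $g$. It is quadratic in the weights and the left side is linear, so a lower bound on the energy limits the size of $X$.

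### 2.3 Model analysis with arbitrary inputs under condition (G)

We replace $g$ by a smaller function that agrees with it at the nonzero multiples of $\Delta$. The existence of such functions is due to Cohn and Kumar [8, Section 9]. We include a probabilistic construction, which also supplies the strict inequality needed for uniqueness.

**Lemma 1.** *Assume (G) and let $\Delta>0$. There is an even, integrable function $h$, which is the Fourier transform of a finite positive measure, such that:*

*(a) $0\le g-h\le1$, and $g(t)=h(t)$ exactly when $t$ is a nonzero integer multiple of $\Delta$;*

*(b) the integral $H=\int_{\mathbb R}h$ satisfies $H=\Delta\big[h(0)+2\sum_{n\ge1}g(n\Delta)\big]>0$.*

*Proof.* Rescale time so that $\Delta=1$. Let $s_1,s_2,\dots$ be the sequence $1,1,4,4,9,9,\dots$. For $i,k\ge0$, define
$$Q_i(t)=\prod_{l>i}\Big(1-\frac{t^2}{s_l}\Big),\qquad P_k(t)=\prod_{m>k}\Big(1-\frac{t^2}{m^2}\Big).$$
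Then $P_0(t)=\sin(\pi t)/(\pi t)$, $Q_{2k}=P_k^2$ and $Q_{2k+1}=P_kP_{k+1}$.

We first show that each $Q_i$ is a characteristic function. Let
$$J_k(t)=\int_{-\pi}^{\pi}\cos^{2k}(\omega/2)\cos(\omega t)\,d\omega .$$
Two integrations by parts give
$$(k^2-t^2)J_k(t)=\tfrac12k(2k-1)J_{k-1}(t),\qquad k\ge1 .$$
By induction, $P_k=J_k/J_k(0)$. Hence each $Q_i$ is the characteristic function of a distribution on $[-2\pi,2\pi]$. In particular, $|Q_i(t)|\le e^{2\pi|\operatorname{Im}t|}$ for complex $t$.

We next expand $g$ in these functions. Let $Y_1,Y_2,\dots$ be exponential variables with rates $s_1,s_2,\dots$, independent of each other and of $A$. The sums $Z_i=\sum_{l>i}Y_l$ are almost surely finite and decrease to zero. For real $|t|<1$,
$$\big\langle e^{t^2(Y_1+\dots+Y_i)}\big\rangle=\frac{Q_i(t)}{Q_0(t)},\qquad \big\langle e^{t^2(Z_0-A)}\big\rangle=\frac{g(t)}{Q_0(t)} .$$
Split the last expectation over the events
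$$E_0=\{Z_0\le A\},\qquad E_i=\{Z_i\le A<Z_{i-1}\}\quad(i\ge1).$$
For $i\ge1$, the event $E_i$ says that $Y_i>A-Z_i\ge0$. By the memoryless property, the excess $Z_{i-1}-A$ is conditionally exponential with rate $s_i$. It is also independent of $Y_1,\dots,Y_{i-1}$. Conditional on $E_i$, the variable $Z_0-A$ therefore has the distribution of $Y_1+\dots+Y_i$. This gives
$$g(t)=\sum_{i\ge1}\Pr(E_i)\,Q_i(t)+Q_0(t)\,\big\langle e^{-t^2(A-Z_0)}\mathbf 1_{E_0}\big\rangle . \tag{5}$$
The series converges locally uniformly in the complex plane. Both sides of Eq. (5) extend analytically to the sector $|\arg t|<\pi/4$, the left side by (G). The identity thus holds for all $t>0$, and by symmetry for all real $t$.

Let $h$ be the series in Eq. (5). It is the Fourier transform of a finite positive measure on $[-2\pi,2\pi]$.

For any $a>0$ and sufficiently large $i$, the independent events $Z_i\le a/2$ and $Y_1+\dots+Y_i\le a/2$ both have positive probability. Hence $\Pr(E_0)>0$, and the expectation in Eq. (5) lies in $(0,1]$. Since $Q_0(t)=\sin^2(\pi t)/(\pi t)^2$, part (a) follows.

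Finally, $|h|\le g+Q_0$. Thus $h$ is integrable, and $\sum_{n\in\mathbb Z}h(t+n)$ converges uniformly on $[0,1]$ to a continuous periodic function. The Fourier transform of $h$ is continuous and supported in $[-2\pi,2\pi]$, so it vanishes at every nonzero multiple of $2\pi$. The periodic function is therefore constant and equal to $H$. Evaluating it at $t=0$ and using (a) gives the formula in (b). Positivity follows from $h(0)\ge0$ and $g>0$. ∎

**Lemma 2.** *For the function in Lemma 1, there are constants $H_T\to H$ such that, for all sufficiently large $T$, all $t_j\in[0,T]$ and all $x_j\ge0$,*
$$\sum_{i,j}x_ix_j\,h(t_i-t_j)\ge\frac{H_T}{T}\Big(\sum_jx_j\Big)^2 .$$

*Proof.* The form $B(\mu,\nu)=\iint h(s-t)\,d\mu(s)\,d\nu(t)$ is positive semidefinite on finite signed measures. Let $\mu=\sum_jx_j\delta_{t_j}$, and let $\nu$ be Lebesgue measure on $[-\sqrt T,T+\sqrt T]$. Since $h$ is integrable,
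$$B(\mu,\nu)\ge\Big(H-\int_{|t|>\sqrt T}|h|\Big)\sum_jx_j,\qquad B(\nu,\nu)=T(H+o(1)).$$
The claim follows from $B(\mu,\mu)\ge B(\mu,\nu)^2/B(\nu,\nu)$. ∎

We now apply these lemmas to Eq. (4). Put $d=g-h$ and $b=1/p-h(0)/2$. Since $h(0)\le1$, we have $b\ge1/2$. Lemma 1(b) and Eq. (1) give
$$b\Delta+\frac H2=\frac1{r_{\rm per}}. \tag{6}$$
Substitute $g=h+d$ in Eq. (4). Among the nonnegative terms containing $d$, keep only those from consecutive spikes. Lemma 2 then yields
$$X\ge b\sum_jx_j^2+\frac{H_T}{2T}X^2+D_T,\qquad D_T=\sum_{j<n}x_jx_{j+1}\,d(t_{j+1}-t_j).$$

To average over the input, define
$$\rho_T=\frac{\langle X\rangle}{T},\qquad V_T=\Big\langle\sum_j(x_j-\Delta\rho_T)^2\Big\rangle .$$
Because $\langle n\rangle=T/\Delta$, we have $\langle\sum_jx_j^2\rangle=T\Delta\rho_T^2+V_T$. Also $\langle X^2\rangle\ge T^2\rho_T^2$. Hence, for large $T$,
$$\rho_T\ge\Big(b\Delta+\frac{H_T}{2}\Big)\rho_T^2+\frac{bV_T+\langle D_T\rangle}{T}. \tag{7}$$

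### 2.4 Model analysis with irregular inputs

The remaining lemmas do not assume (G). We first bound release from below for oscillating inputs and for bursting inputs.

**Lemma 3.** *Let $\Phi$ be uniform on $[0,2\pi)$. Conditional on $\Phi$, let the input be Poisson with intensity $r[1+\cos(\omega t+\Phi)]$. Then, with $\kappa=pr$,*
$$r_x\ge\kappa-\kappa^2\Big[\tau+\frac12\int_0^\infty g(t)\cos(\omega t)\,dt\Big].$$

*Proof.* Since $x_i\le p$, Eq. (3) gives $x_j\ge p-p^2\sum_{i<j}g(t_j-t_i)$. Pairs of distinct spikes at lag $t$ have density $r^2(1+\frac12\cos\omega t)$. Summing over $j$ and averaging gives
$$\langle X\rangle\ge\kappa T-\kappa^2T\int_0^\infty g(t)\big(1+\tfrac12\cos\omega t\big)\,dt .\qquad∎$$

**Lemma 4.** *Let $0<\varepsilon<L$. Suppose that all spikes lie in the windows $[U+mL,\,U+mL+\varepsilon]$, $m\in\mathbb Z$, for some random offset $U$. Suppose also that each window contains at least $k\ge1$ spikes. Then*
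$$\frac1{r_x}\le L\Big[\frac1{1-q^k}+\sum_{n\ge1}g(nL-\varepsilon)\Big].$$

*Proof.* Condition on the input and the offset. Let $y_m$ be the expected number of releases in window $m$, counting none before time zero.

Consider a window contained in $[0,T]$. The contact is empty when it begins with probability at most $\sum_{n\ge1}y_{m-n}\,g(nL-\varepsilon)$. If the contact is ready, it releases during the window with probability at least $1-q^k$. Therefore
$$\frac{y_m}{1-q^k}+\sum_{n\ge1}y_{m-n}\,g(nL-\varepsilon)\ge1 .$$
There are at least $T/L-2$ such windows. Summing over them shows that $X$ times the bracket in the statement is at least $T/L-2$. ∎

### 2.5 Model analysis with arbitrary recovery times

Let $\Psi$ be the function on $[0,\infty)$ that is linear between consecutive integers, with $\Psi(0)=0$ and $\Psi(k)=1-q^k$ for $k\ge1$. It is nondecreasing and concave. The next bound uses the standard comparison of a loss system with an infinite-server queue.

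**Lemma 5.** *For every input and recovery distribution, $r_x\tau\le\Psi(r\tau)$.*

*Proof.* Give each spike its own release decision and recovery time $S_j$, to be used if it finds the contact ready. Let $K$ count the spikes with $0\le t_j\le t<t_j+S_j$. Then $\langle K\rangle\le r\tau$.

The contact can be empty at time $t$ only if at least one of these $K$ decisions was to release. By Jensen's inequality, this has probability at most $\langle\Psi(K)\rangle\le\Psi(r\tau)$.

For any $a>0$, the expected time spent empty during $[0,T+a]$ is at least $\langle X\rangle\int_0^ag$. Hence
$$\langle X\rangle\int_0^ag\le(T+a)\Psi(r\tau).$$
Divide by $T$, let $T\to\infty$, and then let $a\to\infty$. ∎

## 3 Results

We say that periodic spiking is *always optimal* for a recovery distribution if $r_x\le r_{\rm per}$ for every $p\in(0,1]$, every $r>0$ and every input of rate $r$. We give a sufficient condition and then a necessary condition for this property. The two agree for sequential, gamma and Weibull recovery. Finally, we determine how much periodic spiking can lose when it is not optimal.

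### 3.1 Periodic spiking uniquely maximizes release under condition (G)

**Theorem 1.** *Assume (G). For every $p\in(0,1]$ and every stationary input of rate $r$,*
$$r_x\le\frac{r}{1/p+\sum_{n\ge1}g(n/r)} .$$
*Equality holds if and only if the input is the periodic input.*

*Proof.* The right side is $r_{\rm per}$. Take a sequence $T\to\infty$ along which $\rho_T\to r_x$. Eqs. (6) and (7) give $r_x\ge r_x^2/r_{\rm per}$, which proves the bound.

Suppose that equality holds. Along this sequence, Eq. (7) forces $V_T=o(T)$ and $\langle D_T\rangle=o(T)$. Put $c=\Delta r_{\rm per}/2$. Since $\Delta\rho_T\to2c$, the expected number of spikes with $x_j<c$ is $o(T)$. Using $0\le d\le1$, we obtain
$$\Big\langle\sum_{j<n}d(t_{j+1}-t_j)\Big\rangle\le\frac{\langle D_T\rangle}{c^2}+2\big\langle\#\{j:x_j<c\}\big\rangle=o(T).$$

Including the interval that follows the last spike in $[0,T]$ adds at most one to the sum. By stationarity, the resulting expectation is proportional to $T$, so it is zero. Lemma 1(a) now shows that almost surely every interspike interval is a positive multiple of $\Delta$.

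Each window $[m\Delta,(m+1)\Delta)$ therefore contains at most one spike. It contains one on average, so it contains exactly one almost surely. The train is thus a translate of $\Delta\mathbb Z$, and stationarity makes its phase uniform. ∎

The theorem does not require $g$ to be convex. For two-step recovery, $g$ is concave near zero, so an empty contact is initially very unlikely to refill. Even so, no pattern of bursts or correlated intervals can take advantage of this delay.

### 3.2 A slow onset of recovery lets irregular spiking win at small release probabilities

**Theorem 2.** *Suppose that, for some $\omega>0$,*
$$\eta=-\int_0^\infty g(t)\cos(\omega t)\,dt>0 .$$
*If $r\ge4/\eta$ and $pr\le\eta/(4\tau^2)$, then the input of Lemma 3 has $r_x>r_{\rm per}$. Such a frequency $\omega$ exists whenever $\Pr(S\le t)=o(t^2)$ as $t\to0$.*

*Proof.* Since $\eta\le\tau$, we have $\Delta<\tau$. With $\kappa=pr$, Eq. (2) gives
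$$r_{\rm per}\le\frac{\kappa}{1+\kappa(\tau-\Delta)}<\kappa-\kappa^2(\tau-\Delta)+\kappa^3\tau^2 .$$
By Lemma 3,
$$r_x-r_{\rm per}>\kappa^2\big(\eta/2-\Delta-\kappa\tau^2\big)\ge0 .$$

For the last claim, suppose that the Fourier transform of $g$ is nonnegative. Since $g$ is bounded, integrable and continuous at zero, its transform is then integrable. Fourier inversion gives $g(t)=\langle\cos Wt\rangle$ for some random variable $W$. This holds almost everywhere, and hence everywhere because $g$ is even and right continuous on $[0,\infty)$. By Fatou's lemma,
$$\langle W^2\rangle\le\liminf_{t\to0}\frac{2(1-g(t))}{t^2}=0 .$$
Thus $g\equiv1$, which contradicts $\tau<\infty$. ∎

This input is doubly stochastic Poisson, so its Fano factor is at least one in every time window. It nevertheless releases more vesicles than a periodic train and, by Eq. (2), more than a Poisson train.

### 3.3 The threshold lies at two recovery steps

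**Theorem 3.** *(i) If $S$ is a sum of $k$ independent exponential times with arbitrary rates, periodic spiking is always optimal if and only if $k\le2$.*

*(ii) If $S$ is gamma or Weibull distributed with shape $\alpha>0$, periodic spiking is always optimal if and only if $\alpha\le2$.*

*Proof.* Near zero, $\Pr(S\le t)$ is $O(t^k)$ in (i) and $O(t^\alpha)$ in (ii). Theorem 2 therefore covers $k\ge3$ and $\alpha>2$. By Theorem 1, it remains to verify (G) in the other cases.

We use two standard facts [9]. Products and mixtures of completely monotone functions are completely monotone. If $\phi$ is completely monotone and $0<\gamma\le1$, then so is $s\mapsto\phi(s^\gamma)$.

If $S$ has a smooth density $f$, then
$$-\frac{d}{ds}\,g(\sqrt s)=\frac{f(\sqrt s)}{2\sqrt s}.$$
Hence (G) holds whenever $f(t)/t$ is completely monotone.

For a gamma distribution, $f(t)/t$ is proportional to $t^{\alpha-2}e^{-\lambda t}$. This is completely monotone for $\alpha\le2$, which includes the case of one exponential step. For two steps with rates $\lambda_1$ and $\lambda_2$,
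$$\frac{f(t)}t=\lambda_1\lambda_2\int_0^1e^{-[u\lambda_1+(1-u)\lambda_2]t}\,du ,$$
which is also completely monotone. For a Weibull distribution, $g(\sqrt s)=\exp(-\lambda s^{\alpha/2})$ is completely monotone when $\alpha\le2$. ∎

Condition (G) is preserved by mixing. Periodic spiking is therefore also always optimal when each vesicle independently follows one of several one-step or two-step pathways.

Spike doublets give concrete examples above the threshold. Apply Lemma 4 with $k=2$ and $L=2\Delta$, and compare with Eq. (1). If $g$ is continuous, sufficiently tight doublets outperform the periodic train whenever
$$\sum_{n\ge1}(-1)^{n-1}g(n\Delta)>\frac1{2-p}. \tag{8}$$
Take $\tau=700$ ms, as in [4].

- **Three equal steps.** Let $\Delta=280$ ms and $z=e^{-1.2}$. The left side of Eq. (8) is
$$\frac z{1+z}+\frac{1.2\,z}{(1+z)^2}+\frac{0.72\,z(1-z)}{(1+z)^3}=0.5137\ldots$$
At $p=0.05$ the right side is $0.5128\ldots$, so doublets win, although only by about $0.004\%$.

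- **Nine equal steps.** Let $\Delta=2\tau/3$. The left side is at least $g(\Delta)-g(2\Delta)=0.692\ldots$, which exceeds $2/3$. Doublets therefore win at the value $p=1/2$ used in [4], by about $1\%$.

### 3.4 Release probability determines the largest possible gain over periodic spiking

**Theorem 4.** *Fix $p\in(0,1]$ and $\tau>0$. The supremum of $r_x/r_{\rm per}$ over all recovery distributions with mean $\tau$, all rates $r$ and all stationary inputs of rate $r$ is*
$$C(p)=\max_{k=1,2,\dots}\big[1-(1-p)^k\big]\Big(1+\frac1{kp}\Big).$$
*The supremum is unchanged if recovery times are required to be gamma distributed.*

*Proof.* The maximum exists because the first term is $1+p$ and the terms tend to one.

Put $u=r\tau$. Lemma 5 and Eq. (2) give
$$\frac{r_x}{r_{\rm per}}\le\Psi(u)\Big(1+\frac1{pu}\Big).$$
For $u\le1$, the right side equals $1+pu\le1+p$. On each interval $[k,k+1]$ with $k\ge1$, we have $\Psi(u)=a_0+a_1u$ with $a_0,a_1\ge0$. The right side is then convex in $u$, so it is largest at an endpoint. This proves the upper bound.

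For sharpness, fix $k\ge1$ and put $\Delta=(\tau-\varepsilon)/k$ and $L=\tau+2\varepsilon$. For small $\varepsilon>0$ we have $k<L/\Delta<k+1$. Use the windows of Lemma 4 with a uniform offset. Independently in each window, place $k$ or $k+1$ evenly spaced spikes, with mean number $L/\Delta$. This input is stationary and has rate $1/\Delta$.

Let $S$ be gamma distributed with mean $\tau$ and shape $\alpha\to\infty$. Chebyshev's inequality gives $g(\tau-\varepsilon)\to1$ and
$$\sum_{n\ge1}g(nL-\varepsilon)\le\frac{\tau^2}{\alpha}\sum_{n\ge1}\frac1{(nL-\varepsilon-\tau)^2}\to0 .$$
By Eq. (1), $1/r_{\rm per}\ge\Delta[1/p+k\,g(\tau-\varepsilon)]$. Combining this with Lemma 4 gives
$$\liminf_{\alpha\to\infty}\frac{r_x}{r_{\rm per}}\ge(1-q^k)\Big(1+\frac1{kp}\Big)\frac{\tau-\varepsilon}{\tau+2\varepsilon}.$$
Let $\varepsilon\to0$ and maximize over $k$. ∎

For reliable contacts, $C(1)=2$. For $p=1/2$, the first three terms are $3/2$, $3/2$ and $35/24$. All later terms are below $1+2/k\le3/2$, so $C(1/2)=3/2$.

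## 4 Discussion

The advantage of regular spiking reported in [4] extends from three input models to all stationary inputs, and from one recovery step to two. As a statement about all firing rates and release probabilities, it does not extend to three steps.

The variance of the recovery time does not decide the outcome. A Weibull time of shape 2 has squared coefficient of variation $4/\pi-1\approx0.27$, and periodic spiking is always optimal for it. A three-step process with two very fast steps is almost exponential, yet periodic spiking is not always optimal for it.

Earlier analyses of this synapse model calculate the response to specified classes of inputs under exponential recovery [2–4]. A single contact with $p=1$ is also a single-server loss system. For such systems with renewal arrivals, Niu [7] gave counterexamples to the benefit of regularity, together with sufficient conditions for it; see also Wolff [6]. We therefore do not claim the possibility of failure as new. Nor do we claim the exponential case, which for $p=1$ follows from Jensen's inequality and is close to classical results on regular admission sequences [10]. To our knowledge, the optimality and uniqueness over all stationary inputs under (G), the threshold in Theorem 3, and the constant $C(p)$ are new.

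Several tools come from other settings:

- Eq. (3) is a discrete form of the normalization equation for processes with random dead time. Deger et al. [11] used that equation to study resonances under oscillating Poisson input.
- Katriel [12] used a quadratic identity to show that constant inflow is optimal in a continuous model with exponential recovery.
- Ventevogel and Nijboer [13] identified a negative Fourier transform as an obstruction to equally spaced ground states. This idea underlies Theorem 2.
- The auxiliary function method is that of Cohn and Kumar [8]. Borodachov et al. [14] apply it to weighted points on spheres. Our construction in Lemma 1 is related to the Laplace transform methods for Gaussian extremal functions in [15].

What connects these energy bounds to the synapse is Eq. (4). It allows them to be used even though each weight depends on the entire preceding spike train.

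We have not classified all recovery distributions, since there is a gap between condition (G) and the necessary condition in Theorem 2. We also have not determined the critical number of steps at a fixed release probability. For equal steps and $p=1/2$, our results show that the first failure occurs between three and nine steps. Finally, our theorems concern mean release from contacts with one docking site and no facilitation. With several interacting docking sites per contact, Eq. (3) no longer holds.
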